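\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{times}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\rr}{\mathbb{R}}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nemirovski Acceleration with a Line Search:\\ Sharp Leading Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
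\maketitle

\begin{abstract}
Diakonikolas and Orecchia showed that two conditions on the iterates give a common convergence bound for Nesterov's method, Nemirovski's methods, and conjugate gradients. We determine, to leading order, how far this bound can be improved when the query point is found by Nemirovski's exact line search. For smooth convex functions, it is asymptotically attained in two dimensions. For smooth strongly convex functions in unrestricted dimension, the worst-case linear rate is $1-(\frac43+o(1))/\sqrt{\kappa}$ as the condition number $\kappa$ grows, whereas the two conditions alone imply only $1-(1+o(1))/\sqrt\kappa$. If the coefficients of the method are retuned to other fixed multiples of $1/\sqrt\kappa$, the best achievable constant is exactly $\sqrt2$. This is short of the constant $2$ that is attained without any line search.
\end{abstract}

\section{Introduction}

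An accelerated method typically maintains two points: a point $\vy_k$ with a small function value, and the minimizer $\vv_k$ of a lower model of the objective. It then queries the gradient on the line through them. Nesterov's method~\cite{Nesterov1983} uses a prescribed point of this line, while Nemirovski's method~\cite{NY83} uses the point with the smallest function value.

Diakonikolas and Orecchia~\cite{DO} analyzed both choices, together with conjugate gradients, using the Approximate Duality Gap Technique~\cite{ADGT}. Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $q=\mu/L$. They proved that a descent condition and an orthogonality condition imply
\begin{equation}\label{eq:DO}
f(\vy_k)-f(\vx^*)\le \min\Big\{\frac{4}{(k+1)(k+2)},\,(1-\sqrt q)^k\Big\}\frac{(L-\mu)\|\vx_0-\vx^*\|^2}{2}.
\end{equation}
Neither term is optimal for first-order methods in general. The first can be halved~\cite{KF,Drori}, and the second can be improved to the order of $(1-\sqrt q)^{2k}$~\cite{TMM,DT22}. An exact line search is a strong primitive, and~\eqref{eq:DO} gives it no credit over a prescribed step. One may therefore suspect that Nemirovski's method closes these gaps and that only the analysis is loose.

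We show that it closes neither gap, and we find its leading constants. For $\mu=0$, the line search attains~\eqref{eq:DO} up to a factor $1-o(1)$ on functions of two variables (Theorem~\ref{thm:plane}). For $\mu>0$, write the worst-case asymptotic rate, over all dimensions, as $1-(C^*+o(1))\sqrt q$ for $q\to0$. The values of $C^*$ are as follows.
\begin{center}
\begin{tabular}{lcl}
\hline
Iterates & $C^*$ & Reference\\
\hline
Any sequences that satisfy the two conditions of~\cite{DO} & $1$ & \cite{DO} and Proposition~\ref{prop:conditions}\\
Line search, with the weights of~\cite{DO} & $4/3$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
Line search, with the best fixed multiples of $\sqrt q$ as coefficients & $\sqrt2$ & Theorem~\ref{thm:lower} and Proposition~\ref{prop:sqrt2}\\
Optimal first-order method & $2$ & \cite{TMM,DT22}\\
\hline
\end{tabular}
\end{center}

The second row is the main result. The hard instance makes every line search advance a fraction $q^{1/4}$ of the way from $\vy_k$ to $\vv_k$, where Nesterov's method advances about $q^{1/2}$. The matching upper bound uses a non-quadratic potential, which involves the distance from $\vx^*$ to a segment of the search line.

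\subsection{Related Work}

Line searches are used for acceleration under strong convexity in~\cite{BLS,DFR,KV,NGGD}. The guarantees proved there have leading constant $1$, as in~\eqref{eq:DO}. For the method studied here, we know of no earlier upper bound with a larger constant, and of no lower bound specific to it. For $\mu=0$, Drori and Taylor~\cite{DT20} obtained an optimal line search method that uses a different search direction. Kuruzov, Dorofeev, and Gasnikov~\cite{KDG} gave lower bounds for subspace searches that are not given $\mu$. In our setting, both $\mu$ and $L$ are known.

More is known for prescribed steps. Park, Park, and Ryu~\cite{PPR} obtained the constant $\sqrt2$ for a variant of Nesterov's method. We borrow from~\cite{KF,PPR} the use of $f(\vx_k)-\frac1{2L}\|\nabla f(\vx_k)\|^2$ in place of $f(\vy_k)$, and Proposition~\ref{prop:sqrt2} adapts that argument to the line search. The number $4/3$ also appears in the analysis of the critically damped heavy ball equation~\cite{DSZ}, and Pokutta and Stellato~\cite{PS} determined the exact asymptotic rate of Nesterov's method. These results concern a fixed coupling of the two points. With a line search, the coupling depends on the function and can change at every step. Our hard instance follows the practice of prescribing gradients, with one new coordinate per step, and then interpolating them~\cite{THG,Drori}.

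\subsection{Preliminaries}

Throughout, $f$ is an $L$-smooth and $\mu$-strongly convex function on $\rr^n$ or $\ell_2$, with $0\le\mu<L$ and with a minimizer $\vx^*$. We write $\vg_k=\nabla f(\vx_k)$. Any two points satisfy~\cite[Theorem 4]{THG}
\begin{equation}\label{eq:THG}
f(\vx_i)\ge f(\vx_j)+\innp{\vg_j,\vx_i-\vx_j}+\frac{\|\vg_i-\vg_j\|^2}{2L}+\frac{\mu}{2(1-q)}\Big\|\vx_i-\vx_j-\frac{\vg_i-\vg_j}{L}\Big\|^2 .
\end{equation}

\paragraph{The Two Conditions}
The weights of~\cite{DO} are given by $a_0=1$, $A_k=\sum_{i=0}^k a_i$, $M_k=L-\mu+\mu A_k$, and $a_k^2=A_kM_k/L$ with $a_k>0$. The minimizers of the lower model are $\vv_0=\vx_0-\vg_0/L$ and
\[
\vv_k=\big(M_{k-1}\vv_{k-1}+\mu a_k\vx_k-a_k\vg_k\big)/M_k .
\]
With $a_k'=a_kM_{k-1}/M_k$, the two conditions are
\begin{equation}\label{eq:conditions}
f(\vy_k)\le f(\vx_k)-\frac{\|\vg_k\|^2}{2L}\quad(k\ge0),\qquad
\innp{\vg_k,(A_{k-1}+a_k')\vx_k-A_{k-1}\vy_{k-1}-a_k'\vv_{k-1}}=0\quad(k\ge1).
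\end{equation}
The proof of~\cite[Theorem 2.3]{DO} shows that they imply $f(\vy_k)-f(\vx^*)\le (L-\mu)\|\vx_0-\vx^*\|^2/(2A_k)$, from which~\eqref{eq:DO} follows. Since $a_k^2\ge A_k$, we have $A_k\ge k^2/4$. For $\mu=0$, $A_k=(1+o(1))k^2/4$.

\paragraph{Nemirovski's Line Search}
The method starts from $\vy_0=\vv_0$ and, for $k\ge1$, sets
\begin{equation}\label{eq:LS}\tag{LS}
\vx_k=\argmin\big\{f(\vx):\ \vx=\vy_{k-1}+\beta(\vv_{k-1}-\vy_{k-1}),\ \beta\in\rr\big\},\qquad \vy_k=\vx_k-\vg_k/L .
\end{equation}
Write $\vp_k=\vv_k-\vy_k$ and $\vx_k=\vy_{k-1}+\beta_k\vp_{k-1}$. The search is characterized by $\innp{\vg_k,\vp_{k-1}}=0$, and $f(\vy_k)$ is non-increasing. The method is stated in~\cite{DO} for $\mu=0$, but this orthogonality gives~\eqref{eq:conditions} for every $\mu$.

\paragraph{Normalization}
Whenever $\mu>0$, we translate and scale so that $\vx^*=\vzero$, $f(\vx^*)=0$, $\mu=1$, and $L=1/q$. We also allow the more general update
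\begin{equation}\label{eq:v}
\vv_k=\vv_{k-1}+\sigma_k(\vx_k-\vv_{k-1})-\tau_k\vg_k,
\qquad\text{so that}\qquad
\vp_k=(1-\sigma_k)(1-\beta_k)\vp_{k-1}-(\tau_k-q)\vg_k .
\end{equation}
The weights of~\cite{DO} correspond to $\sigma_k=\tau_k=\mu a_k/M_k$, which we call the \emph{standard coefficients}. They satisfy $\tau_k^2/q=qA_k/(1-q+qA_k)$. Hence, for $k\ge1$,
\begin{equation}\label{eq:tau}
q<\tau_k<\sqrt q,\qquad \sqrt q-\tau_k\le\frac{\sqrt q}{1+qk^2/4}.
\end{equation}

\section{Lower Bounds}

\subsection{Smooth Convex Functions}

In the first example, $\vy_k$ reaches the floor of a gently sloping valley while $\vv_k$ is still high on its side. The search line then crosses the valley, so $\vy_k$ hardly moves until $\vv_k$ has swung around it.

\begin{theorem}\label{thm:plane}
Let $\mu=0$ and $\eta>0$. For every sufficiently large $N$, there are an $L$-smooth convex function $f:\rr^2\to\rr$ with a unique minimizer $\vx^*$ and a point $\vx_0\neq\vx^*$ for which~\eqref{eq:LS} gives
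\[
f(\vy_N)-f(\vx^*)\ge(1-\eta)\frac{L\|\vx_0-\vx^*\|^2}{2A_N}.
\]
\end{theorem}
\begin{proof}
Take $L=1$ and fix $\theta\in(0,1)$ with $\theta>1-\eta$. Implied constants depend only on $\theta$. Let $\epsilon=\theta/A_N=O(N^{-2})$, $\lambda=1/N$, $\vx_0=(1,1)$, and
\[
f(t,w)=h(t)+\frac\lambda2w^2,\qquad h(t)=\begin{cases}t^2/2,&|t|\le\epsilon,\\ \epsilon|t|-\epsilon^2/2,&|t|\ge\epsilon.\end{cases}
\]
Let $\vd(\phi)=(-\sin\phi,\cos\phi)$ for $|\phi|<\pi/2$. A point $(t,w)$ with $t\ge\epsilon$ is the unique minimizer of $f$ along the direction $\vd(\phi)$ exactly when $w=(\epsilon/\lambda)\tan\phi$. The gradient there is $\epsilon(1,\tan\phi)$.

We have $\vx_1=\vy_0=\vv_0=(1-\epsilon,1-\lambda)$. The next search is parallel to $\vg_1=(\epsilon,\lambda(1-\lambda))$, and so to $\vd(\phi_2)$ for a negative angle $\phi_2=O(1/N)$. Thus $\vx_2=(1,0)+O(1/N)$ and $\vv_1-\vx_2=\ell_2\vd(\phi_2)$ with $\ell_2=1+O(1/N)$. We show by induction that, for $2\le k\le N$, the first coordinate of $\vx_k$ is at least $1/2$ and
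\[
\vv_{k-1}-\vx_k=\ell_k\vd(\phi_k),\qquad \ell_k\ge\sqrt\theta,\qquad \phi_2\le\dots\le\phi_k<\frac\pi2,\qquad \sin\phi_k\le\frac{\epsilon A_{k-1}}{\sqrt\theta}\le\sqrt\theta .
\]
Suppose that this holds up to some $k<N$. Then $\vp_k=\ell_k\vd(\phi_k)-(a_k-1)\epsilon(1,\tan\phi_k)$, and the two terms are orthogonal. Since $1\le a_k\le\sqrt{A_N}$, the vector $\vp_k$ has length at least $\ell_k$ and direction $\vd(\phi_{k+1})$, where $0\le\phi_{k+1}-\phi_k=O(1/N)$. Moreover,
\[
\sin\phi_{k+1}=\frac{\ell_k\sin\phi_k+(a_k-1)\epsilon}{\|\vp_k\|}\le\frac{\epsilon A_k}{\sqrt\theta}.
\]
Let $\vx_{k+1}$ be the point of the new line with second coordinate $(\epsilon/\lambda)\tan\phi_{k+1}$. Comparing second coordinates,
\[
\sum_{j=2}^k\|\vx_{j+1}-\vy_j\|\le\sum_{j=2}^k\frac{(\epsilon/\lambda)(\tan\phi_{j+1}-\tan\phi_j)+\epsilon|\tan\phi_j|}{\cos\phi_{j+1}}=O(1/N).
\]
The gradient steps $2,\dots,k$ have total length $O(N\epsilon)=O(1/N)$. Hence $\vx_{k+1}=(1,0)+O(1/N)$, so this point is indeed the result of the search. Summing $\ell_{j+1}\ge\ell_j-\|\vx_{j+1}-\vy_j\|$ gives $\ell_{k+1}\ge1-O(1/N)$, which completes the induction.

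It follows that $\vy_N=(1,0)+O(1/N)$ and $f(\vy_N)\ge(\theta-O(1/N))/A_N$, while $\|\vx_0-\vx^*\|^2=2$.
\end{proof}

\subsection{Strongly Convex Functions}

Let $\ve_0,\ve_1,\dots$ be the standard basis of $\ell_2$. We first show that the conditions~\eqref{eq:conditions} cannot by themselves yield a better leading constant than the one in~\eqref{eq:DO}. The sequences in this example test the conditions only, and are not produced by a first-order method.

\begin{proposition}\label{prop:conditions}
For all sufficiently small $q$, there are a $1$-strongly convex, $(1/q)$-smooth function on $\ell_2$ and sequences satisfying~\eqref{eq:conditions} for which $\lim_k f(\vy_k)/f(\vy_{k-1})=1-\sqrt q+O(q^{3/4})$.
\end{proposition}
\begin{proof}
Let $G=q^{-1/4}$. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(t)=\min\{t/q,\,t+G\}$ for $t\ge0$, so that $\psi(1)=G+O(1)$. Put $\theta_k=a_k'/A_{k-1}=q\tau_k/\tau_{k-1}^2$, which tends to $\sqrt q$. Define $r_k>0$ by $r_0=1$ and
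\[
r_k^2\,\psi(1+\theta_k)=r_{k-1}^2\big(\psi(1)-\tfrac q2(1+G)^2\big).
\]
Take $f(\vx)=\sum_kr_k^2\psi(\innp{\vx,\ve_k}/r_k)$, $\vx_k=r_k\ve_k$, and $\vy_{k-1}=(1+\theta_k)\vx_k$. The first condition holds with equality. The second holds because $\vg_k$ is a multiple of $\ve_k$, which is orthogonal to $\vv_{k-1}$. Finally, $\psi(1+\sqrt q)=\psi(1)+(1+G)\sqrt q+q/2$, so $r_k^2/r_{k-1}^2$ tends to $1-\sqrt q+O(\sqrt q/G+qG)$.
\end{proof}

We now turn to the line search. Fix $\gamma,\delta>0$, and assume that the coefficients in~\eqref{eq:v} are prescribed in advance and satisfy
\begin{equation}\label{eq:tuning}
q<\tau_k<1\quad(k\ge1),\qquad \lim_{k\to\infty}\tau_k=\delta\sqrt q,\qquad \limsup_{k\to\infty}|\sigma_k|\le\gamma\sqrt q .
\end{equation}
The standard coefficients have $\gamma=\delta=1$. For the rest of this section, $q$ is sufficiently small, and implied constants depend only on $\gamma$ and $\delta$. Put $\beta=q^{1/4}$. Choose $k_0\ge1$ so that $|\tau_k-\delta\beta^2|\le\beta^4$ and $|\sigma_k|\le2\gamma\beta^2$ for $k\ge k_0$. We construct the trajectory from time $k_0$ onward, and supply its beginning and the function afterward.

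\paragraph{The Trajectory}
Write $\vg_k=\vx_k+\vn_k$, so that $\vy_k=(1-q)\vx_k-q\vn_k$. The position of $\vv_k$ relative to $\vy_k$ is described by
\[
\zeta_k=-\frac{\innp{\vp_k,\vy_k}}{\|\vy_k\|^2},\qquad \omega_k=\frac{\|\vp_k\|^2}{\|\vy_k\|^2},\qquad \vu_k=\vp_k+\zeta_k\vy_k .
\]
Here $\vu_k$ is the component of $\vv_k$ orthogonal to $\vy_k$. Let $\bar\zeta=2\delta/(2+\delta^2)$ and $\bar\omega=\delta^3/(2+\delta^2)$. Set $\vy_{k_0}=\ve_0$, and choose $\vv_{k_0}$ in the span of $\ve_0$ and $\ve_{k_0}$ so that $(\zeta_{k_0},\omega_{k_0})=\beta(\bar\zeta,\bar\omega)$. For $k>k_0$, define
\begin{equation}\label{eq:tail}
\vx_k=\vy_{k-1}+\beta\vp_{k-1},\qquad
\vn_k=\Lambda_k\vu_{k-1}+\nu_k\ve_k,\qquad
\Lambda_k=\frac{\zeta_{k-1}-\beta\omega_{k-1}}{\omega_{k-1}-\zeta_{k-1}^2},
\end{equation}
where $\nu_k\ge0$ is chosen so that $q\|\vn_k\|^2=(1-q)\innp{\vn_k,\vx_k}$. This equation says that $\innp{\vn_k,\vy_k}=0$. The point $\vv_k$ is given by~\eqref{eq:v}.

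\begin{lemma}\label{lem:tail}
The construction is well defined. For every $k>k_0$, we have $0<\Lambda_k=O(1)$, $\|\vn_k\|=O(\|\vy_{k-1}\|/\beta)$, and
\[
\innp{\vg_k,\vp_{k-1}}=0,\qquad
\frac{\|\vy_k\|^2}{\|\vy_{k-1}\|^2}=1-2\bar\zeta\beta^2+O(\beta^3),\qquad
\innp{\vn_k,\vv_k}<0,\qquad \innp{\vu_k,\vy_{k-1}}<0 .
\]
\end{lemma}
\begin{proof}
Drop the index $k-1$, and scale so that $\|\vy\|=1$. Assume inductively that $\zeta/\beta$ and $\omega/\beta$ are within a factor of two of $\bar\zeta$ and $\bar\omega$. All implied constants below follow from this assumption alone.

We have $\Lambda_k=\Theta(1)$ and $\|\vu\|^2=\omega-\zeta^2$. Thus $\innp{\vn_k,\vp}=\zeta-\beta\omega=-\innp{\vx_k,\vp}$, which gives $\innp{\vg_k,\vp}=0$. Next, $\innp{\vn_k,\vx_k}=\beta(\zeta-\beta\omega)=\Theta(\beta^2)$, whereas $q\|\Lambda_k\vu\|^2=O(\beta^5)$. So $\nu_k$ exists, and both $\|\vn_k\|^2$ and $\|\vg_k\|^2$ equal $\beta^{-3}\zeta+O(\beta^{-1})=\Theta(\beta^{-2})$. Since $\innp{\vn_k,\vy_k}=0$,
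\begin{equation}\label{eq:norm}
\frac{\|\vy_k\|^2}{1-q}=\innp{\vg_k,\vy_k}=\innp{\vx_k,\vy_k}=(1-q)\|\vx_k\|^2-q\innp{\vn_k,\vx_k}=1-2\beta\zeta+O(\beta^3).
\end{equation}
Also, $\innp{\vp,\vy_k}=\innp{\vp,\vx_k}=-\zeta+\beta\omega$. Substituting these values into the formula for $\vp_k$ in~\eqref{eq:v}, whose two terms are orthogonal, we obtain
\[
\zeta_k=\zeta-\beta(\zeta+\omega)+\delta\beta^2+O(\beta^3),\qquad
\omega_k=\omega-\beta(2\omega-\delta^2\zeta)+O(\beta^3).
\]
Observe that $\bar\zeta+\bar\omega=\delta$ and $2\bar\omega=\delta^2\bar\zeta$. Hence $\xi_k=\big(\delta(\zeta_k/\beta-\bar\zeta),\ \omega_k/\beta-\bar\omega\big)^T$ satisfies
\[
\xi_k=\xi_{k-1}-\beta\begin{pmatrix}1&\delta\\-\delta&2\end{pmatrix}\xi_{k-1}+O(\beta^2).
\]
The symmetric part of this matrix is at least the identity, so $\|\xi_k\|\le(1-\beta/2)\|\xi_{k-1}\|+C\beta^2$ for a constant $C$. As $\xi_{k_0}=0$, we get $\|\xi_k\|\le2C\beta$. This closes the induction, and~\eqref{eq:norm} gives the ratio of the norms.

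For the two signs, \eqref{eq:v} gives $\innp{\vn_k,\vv_k}=\innp{\vn_k,\vp_k}=O(\beta)-(\tau_k-q)\|\vn_k\|^2<0$. It also gives $\innp{\vu_k,\vp}=\omega+O(\beta^2)$ and $\innp{\vu_k,\vg_k}=O(1)$. Since $\vy=\vy_k-\beta\vp+q\vg_k$, it follows that $\innp{\vu_k,\vy}=-\beta\omega+O(\beta^3)<0$.
\end{proof}

At time $k_0$, define $\vg_{k_0}=-\vp_{k_0}/(\tau_{k_0}-q)$ and $\vx_{k_0}=\vy_{k_0}+q\vg_{k_0}$. Then
\begin{equation}\label{eq:entry}
\vv_{k_0}=\vx_{k_0}-\tau_{k_0}\vg_{k_0},\qquad
\vn_{k_0}=\Big(\frac{(1-q)\zeta_{k_0}}{\tau_{k_0}-q}-1\Big)\vy_{k_0}-\frac{1-q}{\tau_{k_0}-q}\,\vu_{k_0}.
\end{equation}
The coefficient of $\vy_{k_0}$ is $\Theta(1/\beta)$, and in particular positive. Let $\vy_*=\vn_*=\vzero$. The next lemma says that each $\vn_i$ is an outer normal at $\vy_i$ to the convex hull of all these points.

\begin{lemma}\label{lem:normals}
For all $i,j\in\{*,k_0,k_0+1,\dots\}$, we have $\innp{\vn_i,\vy_j-\vy_i}\le0$.
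\end{lemma}
\begin{proof}
For a vector $\vw$, let $z_k(\vw)=(\innp{\vw,\vy_k},\innp{\vw,\vv_k})^T$. Suppose that $k>k_0$ and $\vw\perp\ve_k$. By~\eqref{eq:tail}, $\innp{\vw,\vg_k}$ is a linear function of $z_{k-1}(\vw)$ with bounded coefficients. Therefore
\[
z_k(\vw)=T_k\,z_{k-1}(\vw),\qquad T_k=\begin{pmatrix}1-\beta&\beta\\0&1\end{pmatrix}+O(\beta^2),
\]
where $T_k$ does not depend on $\vw$ and $\det T_k>0$. Let $\mathcal C$ be the convex cone generated by $(2,1)^T$ and $(0,1)^T$. The matrix $T_k$ maps both generators into the interior of $\mathcal C$.

\emph{Later points.} Let $i>k_0$. By Lemma~\ref{lem:tail}, $z_i(-\vn_i)$ is a positive multiple of $(0,1)^T$. Hence $z_j(-\vn_i)\in\mathcal C$, and $\innp{\vn_i,\vy_j}\le0$, for all $j\ge i$. The same argument gives $\innp{\vu_{k_0},\vy_j}\ge0$ for all $j\ge k_0$.

\emph{Earlier points.} For $j\ge k_0$, we have $z_j(\vy_j)=\|\vy_j\|^2(1,1-\zeta_j)^T\in\mathcal C$. So, for $k\ge j$, the first coordinate of $z_k(\vy_j)$ is positive, and this vector has a slope $m_k(j)$. The inequality $\innp{\vu_k,\vy_j}\le0$ is equivalent to $m_k(j)\le m_k(k)$. We prove it by induction on $k$, the case $k=j$ being trivial. If $m_{k-1}(j)\le m_{k-1}(k-1)$, then $m_k(j)\le m_k(k-1)$, because $\det T_k>0$. Also, $m_k(k-1)\le m_k(k)$ by the last assertion of Lemma~\ref{lem:tail}. This completes the induction. Consequently, $\innp{\vn_i,\vy_j}=\Lambda_i\innp{\vu_{i-1},\vy_j}\le0$ for $k_0\le j<i$.

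Since $\innp{\vn_i,\vy_i}=0$, the lemma follows for $i>k_0$. For $i=k_0$, it follows from~\eqref{eq:entry}, $\innp{\vu_{k_0},\vy_j}\ge0$, and $\|\vy_j\|\le\|\vy_{k_0}\|$. For $i=*$, it is trivial.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $\gamma,\delta>0$, there are $C,q_0>0$ with the following property. Let $0<q\le q_0$, and let the prescribed coefficients satisfy~\eqref{eq:tuning}. Then there are a $1$-strongly convex, $(1/q)$-smooth function $f$ on $\ell_2$, a point $\vx_0$, and a number $c_0>0$ for which~\eqref{eq:LS} with the update~\eqref{eq:v} gives
\[
f(\vy_k)-f(\vx^*)\ge c_0\Big(1-\frac{4\delta}{2+\delta^2}\sqrt q-Cq^{3/4}\Big)^k\qquad\text{for all }k\ge0 .
\]
The constant $4\delta/(2+\delta^2)$ equals $4/3$ for the standard coefficients, and it never exceeds $\sqrt2$.
\end{theorem}
\begin{proof}
Set $H_j=0$ for $j\ge k_0$ and for $j=*$. By Lemma~\ref{lem:normals}, these indices satisfy
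\begin{equation}\label{eq:interp}
H_j\ge H_i+\innp{\vn_i,\vy_j-\vy_i}.
\end{equation}
We add the indices $k=k_0-1,\dots,1$ one at a time, preserving~\eqref{eq:interp}. The data already defined are bounded, and their vectors are orthogonal to $\ve_k$. For a parameter $t$, let $\vg_k=t\ve_k$ and $\vx_k=\vx_{k+1}+\tau_k\vg_k$. Then
\[
\vy_k=\vx_{k+1}+(\tau_k-q)t\ve_k,\qquad \vn_k=-\vx_{k+1}+(1-\tau_k)t\ve_k .
\]
Let $H_k$ be the supremum of $H_i+\innp{\vn_i,\vy_k-\vy_i}$ over the indices already defined. It is finite and does not depend on $t$. The remaining inequalities hold for large $t$, because
\[
\innp{\vn_k,\vy_j-\vy_k}=-\innp{\vx_{k+1},\vy_j-\vx_{k+1}}-(1-\tau_k)(\tau_k-q)t^2
\]
tends to $-\infty$ uniformly in $j$.

The function $H(\vy)=\sup_i\{H_i+\innp{\vn_i,\vy-\vy_i}\}$ is convex and Lipschitz, and $\vn_i\in\partial H(\vy_i)$ by~\eqref{eq:interp}. Define
\[
f(\vx)=\frac12\|\vx\|^2+\frac1{1-q}\min_{\vy}\Big\{H(\vy)+\frac1{2q}\|\vy-(1-q)\vx\|^2\Big\}.
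\]
The second term is a rescaled Moreau envelope, so it is convex and $\frac{1-q}q$-smooth. Its gradient at $\vx$ is $\vn$ whenever $(1-q)\vx=\vy+q\vn$ with $\vn\in\partial H(\vy)$. Hence $f$ belongs to the required class, its minimizer is $\vzero$, and $\nabla f(\vx_k)=\vg_k$ for $k\ge1$.

Choose $\vn_0\in\partial H(\vx_1)$ and start the method from $\vx_0=(\vx_1+q\vn_0)/(1-q)$. Then $\vy_0=\vv_0=\vx_1$, so the next query is $\vx_1$. Suppose that the method queries $\vx_k=\vv_{k-1}$ for some $1\le k<k_0$. Then $\vv_k=\vx_k-\tau_k\vg_k=\vx_{k+1}$. The new line has direction $\ve_k$, which is orthogonal to $\vg_{k+1}$, so the search returns $\vx_{k+1}=\vv_k$. By~\eqref{eq:entry}, the method thus arrives at the pair $(\vy_{k_0},\vv_{k_0})$. From then on it follows~\eqref{eq:tail}, since $\innp{\vg_k,\vp_{k-1}}=0$. The bound follows from Lemma~\ref{lem:tail}, the inequality $f(\vy_k)-f(\vzero)\ge\frac12\|\vy_k\|^2$, and the monotonicity of $f(\vy_k)$.
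\end{proof}

The number $c_0$ depends on $q$ and on the coefficients, so the theorem concerns the asymptotic rate. For a finite horizon $N$, restricting $f$ to the span of $\vx_0,\vg_0,\dots,\vg_N$ gives the same iterates in dimension at most $N+2$. Every $\beta_k$ in the construction lies in $[0,1]$, so the theorem also holds if the search is confined to the segment between $\vy_{k-1}$ and $\vv_{k-1}$.

\section{Matching Upper Bounds}

In this section, $f$ is normalized as before, and $\sigma_k=\tau_k\in(q,1)$ for $k\geq1$. Define
\[
F_k=f(\vx_k)-\frac q2\|\vg_k\|^2,\qquad B_k=F_k+\frac12\|\vy_k\|^2,\qquad \Gamma_k=\innp{\vg_k,\vy_k},\qquad S_k=\innp{\vv_k,\vp_k}.
\]
Smoothness gives $f(\vy_k)\le F_k$. With $F_*=0$ and $\vy_*=\vg_*=\vzero$, inequality~\eqref{eq:THG} implies
\begin{equation}\label{eq:F}
F_i\ge F_j+\innp{\vg_j,\vy_i-\vy_j}+\tfrac12\|\vy_i-\vy_j\|^2 .
\end{equation}
Taking $j=*$ gives $F_k\ge\frac12\|\vy_k\|^2$, and taking $i=*$ gives $\Gamma_k\ge B_k$. We will also use
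\begin{equation}\label{eq:W}
W_k:=2B_k+2S_k=2F_k+\|\vv_k\|^2+\|\vp_k\|^2,\qquad S_k\ge-\tfrac14\|\vy_k\|^2\ge-\tfrac12F_k .
\end{equation}

\subsection{The Effect of One Iteration}

\begin{lemma}\label{lem:step}
Let $k\ge1$ and $\tau=\tau_k$. For every point $\vu$ on the line $\vy_{k-1}+\rr\vp_{k-1}$ and every $\eta\in\rr$,
\begin{align}
F_{k-1}-F_k&\ge\big(q+\tfrac{q^2}2\big)\|\vg_k\|^2+\tfrac12\beta_k^2\|\vp_{k-1}\|^2,\label{eq:a}\\
\|\vu\|^2-\|\vu-\eta\vg_k\|^2&=2\eta\Gamma_k+\eta(2q-\eta)\|\vg_k\|^2\le2\eta\Gamma_k+q^2\|\vg_k\|^2,\label{eq:b}\\
\|\vv_{k-1}\|^2-\|\vv_k\|^2&\ge2\tau\Gamma_k+\frac{2\tau}{1-\tau}S_k-\Big[\tau^2+2\tau\Big(\frac{(\tau-q)^2}{1-\tau}-q\Big)\Big]\|\vg_k\|^2.\label{eq:c}
\end{align}
If $k\ge2$ and $\vg_{k-1}\ne\vzero$, then also $\beta_k\ge-\frac{q}{4(\tau_{k-1}-q)}$.
\end{lemma}
\begin{proof}
The decomposition $\vy_k-\vy_{k-1}=\beta_k\vp_{k-1}-q\vg_k$ is orthogonal, so~\eqref{eq:F} with $(i,j)=(k-1,k)$ gives~\eqref{eq:a}. Equation~\eqref{eq:b} follows from $\innp{\vg_k,\vu}=\innp{\vg_k,\vx_k}=\Gamma_k+q\|\vg_k\|^2$.

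Let $\bar\vp=\vv_{k-1}-\vx_k$ and $\bar\vv=\vv_{k-1}-\tau\bar\vp$. Then $\vv_k=\bar\vv-\tau\vg_k$ and $\vp_k=(1-\tau)\bar\vp-(\tau-q)\vg_k$. Taking the inner product of these two expressions gives
\[
(1-\tau)\innp{\bar\vv,\bar\vp}=S_k+(\tau-q)\Gamma_k-(\tau-q)^2\|\vg_k\|^2\ge S_k-(\tau-q)^2\|\vg_k\|^2 .
\]
To obtain~\eqref{eq:c}, combine this with $\|\vv_{k-1}\|^2\ge\|\bar\vv\|^2+2\tau\innp{\bar\vv,\bar\vp}$ and with the equality in~\eqref{eq:b} for $\vu=\bar\vv$ and $\eta=\tau$.

Finally, $\innp{\vg_{k-1},\vp_{k-1}}=-(\tau_{k-1}-q)\|\vg_{k-1}\|^2$ by~\eqref{eq:v}. Adding two instances of~\eqref{eq:F} therefore yields
\[
0\le\innp{\vg_k-\vg_{k-1},\vy_k-\vy_{k-1}}=\beta_k(\tau_{k-1}-q)\|\vg_{k-1}\|^2+q\innp{\vg_k,\vg_{k-1}-\vg_k}.
\]
The last inner product is at most $\|\vg_{k-1}\|^2/4$, which proves the bound on $\beta_k$.
\end{proof}

A quadratic potential already matches Theorem~\ref{thm:lower} at the best value of $\delta$.

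\begin{proposition}\label{prop:sqrt2}
If $q$ is sufficiently small and $\sigma_k=\tau_k=\sqrt{2q}$ for all $k\ge1$, then $f(\vy_k)\le2\big(1-\sqrt{2q}+O(q)\big)^kf(\vx_0)$.
\end{proposition}
\begin{proof}
Let $\tau=\sqrt{2q}$, $\alpha=\frac{1-\tau}{2(1+\tau)}$, and $E_k=F_k+\alpha\|\vv_k\|^2$. The bracket in~\eqref{eq:c} is at most $\tau^2+\frac{2\tau^3}{1-\tau}=q/\alpha$. By~\eqref{eq:W}, \eqref{eq:a}, and~\eqref{eq:c},
\[
E_{k-1}-E_k\ge\alpha\tau\Big(W_k-\frac{\tau}{1-\tau}F_k\Big)\ge(\tau-O(q))E_k .
\]
It remains to note that $f(\vy_k)\le E_k$ and $E_0\le2F_0\le2f(\vx_0)$.
\end{proof}

\subsection{The Potential and Its Evolution}

For the standard coefficients, the natural potential is $V_k=F_k+\|\vv_k\|^2$. It decreases by about $\tau_kW_k$ per iteration. However, $W_k$ can be smaller than $\frac43V_k$. This happens when $\vy_k$ lies roughly between $\vv_k$ and the minimizer. In that position, the gradient turns the search line away from the minimizer, and we give credit for this rotation.

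For $0\le\epsilon\le\frac1{25}$, write
\[
c=1+\frac{2\epsilon}3,\qquad s_1=\frac{\epsilon}{1-2\epsilon},\qquad s_2=\frac{\epsilon}{1-20\epsilon},
\]
so that $s_1\le s_2\le5\epsilon\le\frac15$. Define
\begin{equation}\label{eq:Phi}
D_k=\min_{0\le\rho\le3}\|\vv_k-\rho\vp_k\|^2,\qquad
\Phi_k=\max_{0\le\epsilon\le1/25}\ \max\big\{cV_k-s_1\|\vv_k\|^2,\ cV_k-s_2D_k\big\}.
\end{equation}
Clearly, $V_k\le\Phi_k\le2V_k$. The second expression accounts for the rotation. The first pays for searches that pass beyond $\vv_k$. We begin with an inequality that involves a single time index.

\begin{lemma}\label{lem:algebra}
Suppose that $V_k>0$.
\begin{enumerate}
\item[(i)] If the first expression in~\eqref{eq:Phi} attains $\Phi_k$ at $\epsilon$, then $(c-s_1)W_k\ge\frac43\Phi_k$.
\item[(ii)] If it does not attain $\Phi_k$, let the second expression do so at $\epsilon$, and let $\rho$ attain $D_k$. Then $S_k>0$ and
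\[
cW_k+2s_2(\rho-1)B_k\ge\tfrac43\Phi_k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index, and scale so that $V=3/2$. Put $Q=\|\vv\|^2$, $P=\|\vp\|^2$, and $X=\|\vy\|^2=Q-2S+P$. From $F\ge X/2$ and~\eqref{eq:W},
\[
2Q+X\le3,\qquad B\ge X,\qquad W-2=1-Q+P .
\]
The derivatives in $\epsilon$ of the two expressions are $1-Q/(1-2\epsilon)^2$ and $1-D/(1-20\epsilon)^2$.

(i) We claim that $Q\le(1-2\epsilon)^2$. For $\epsilon>0$, this is the optimality condition. For $\epsilon=0$, the second expression is also maximal at $0$, so $1\le D\le\min\{Q,X\}$, which forces $Q=1$. Hence $W-2\ge4\epsilon(1-\epsilon)$. As $c-s_1\ge\frac{22}{23}$, we get $(c-s_1)(W-2)\ge3\epsilon\ge2s_1$. Thus $(c-s_1)W\ge2c\ge\frac43\Phi$.

(ii) Here $\epsilon>0$ and $D<Q$. So $S>0$ and $\rho=\min\{3,S/P\}$. Let $d=\sqrt D$. Optimality of $\epsilon$ gives $d\le1-20\epsilon$, with equality unless $\epsilon=1/25$. The inequality to be proved is
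\begin{equation}\label{eq:goal}
c(W-2)+2s_2\big[(\rho-1)B+\tfrac23D\big]\ge0 .
\end{equation}
If $\rho\le1$, then $Q-D=\rho^2P\le P$, and so $W-2\ge1-D\ge20\epsilon$. Since $2B\le W$, the left-hand side of~\eqref{eq:goal} is at least $(1-s_2)(W-2)-2s_2\ge16\epsilon-10\epsilon>0$. If $\rho>1$ and $W\ge2$, then~\eqref{eq:goal} is immediate.

It remains to treat the case $\Delta:=2-W=Q-P-1>0$. The constraint $2Q+X\le3$ now reads $2S\ge3\Delta+4P$. Thus $\rho>2$ and
\[
1-D\ge1-\|\vv-3\vp\|^2=6S-10P-\Delta\ge8\Delta+2P .
\]
We claim that $(\rho-1)(1-D)\ge16\Delta$. This is clear if $\rho=3$. Otherwise, $S=\rho P$, so $2P\ge3\Delta/r$ for $r=\rho-2$, and the claim follows from $(1+r)(8+3/r)\ge11+2\sqrt{24}$.

Next, $\|\vv-t\vp\|^2-D=(\rho-t)^2P+2(\rho-t)(S-\rho P)$, where $S\ge\rho P$. Comparing $t=1$ with $t=0$ and using $\rho-1\ge\rho/2$, we get $X-D\ge(Q-D)/4$. Since $Q>1$, this gives $B\ge(1+3d^2)/4$. Altogether,
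\[
2s_2\big[(\rho-1)B+\tfrac23D\big]\ge\frac{2s_2\Delta}{1-d^2}\Big[4(1+3d^2)+\frac{16}3d^2\Big]=K\Delta,\qquad K:=\frac{2s_2(12+52d^2)}{3(1-d^2)} .
\]
As $c\le\frac{31}{30}$, it suffices to show that $K\ge\frac{31}{30}$. If $\epsilon=\frac1{25}$, then $s_2=\frac15$ and $K\ge\frac85$. Otherwise, $s_2=\frac{1-d}{20d}$ and $K=\frac{12+52d^2}{30d(1+d)}$. The required inequality is then $21d^2-31d+12\ge0$, which holds because $31^2<4\cdot21\cdot12$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $q\le1/16$, and use the standard coefficients. Then $V_k\le V_{k-1}$ for every $k\ge1$. If $\beta_k\ge-\frac23\tau_k$, then also
\[
\Phi_{k-1}\ge\big(1+\tfrac43\tau_k-3q\big)\Phi_k .
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau_k$ and $\bar V=V_{k-1}-\frac12\beta_k^2\|\vp_{k-1}\|^2$. Since $\tau^2\le q<\tau$, we have $0<\tau-q\le\tau(1-\tau)$, so the bracket in~\eqref{eq:c} is at most $q$. Adding~\eqref{eq:a} and~\eqref{eq:c}, and then using~\eqref{eq:W} and $\tau\le\frac14$,
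\begin{equation}\label{eq:V}
\bar V-V_k\ \ge\ 2\tau\Gamma_k+\frac{2\tau}{1-\tau}S_k+\frac{q^2}2\|\vg_k\|^2\ \ge\ \tau W_k-2\tau^2V_k .
\end{equation}
As $W_k\ge V_k$, the first claim follows. For the second, we may assume that $V_k>0$, and we consider the two cases of Lemma~\ref{lem:algebra}.

In case (i), we use $\Phi_{k-1}\ge c\bar V-s_1\|\vv_{k-1}\|^2$. By~\eqref{eq:a}, $\|\vv_{k-1}\|^2-\|\vv_k\|^2\le\bar V-V_k$. Since $0\le c-s_1\le1$, it follows that
\[
\Phi_{k-1}-\Phi_k\ge(c-s_1)(\bar V-V_k)\ge\tfrac43\tau\Phi_k-2qV_k .
\]

In case (ii), equation~\eqref{eq:v} gives $\vv_k-\rho\vp_k=\vu-\eta\vg_k$, where
\[
\vu=\vv_{k-1}-\rho'(1-\beta_k)\vp_{k-1},\qquad \rho'=\tau+\rho(1-\tau)\in[0,3-2\tau],\qquad \eta=\tau-\rho(\tau-q)\le\tau .
\]
We claim that
\begin{equation}\label{eq:search}
\Phi_{k-1}\ge c\bar V-s_2\|\vu\|^2 .
\end{equation}
If $\beta_k\le1$, then $0\le\rho'(1-\beta_k)\le(3-2\tau)(1+\frac23\tau)\le3$. So $\|\vu\|^2\ge D_{k-1}$, and~\eqref{eq:search} holds. If $\beta_k>1$, the Cauchy--Schwarz inequality gives
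\[
\|\vv_{k-1}\|^2\le\big(\|\vu\|+3\beta_k\|\vp_{k-1}\|\big)^2\le\Big(\frac1{s_2}+18\Big)\Big(s_2\|\vu\|^2+\frac12\beta_k^2\|\vp_{k-1}\|^2\Big).
\]
Since $1/s_2+18=1/s_1$ and $c\ge1$, the right-hand side of~\eqref{eq:search} is then at most $cV_{k-1}-s_1\|\vv_{k-1}\|^2$. This proves the claim.

Combining~\eqref{eq:search} with~\eqref{eq:b} and the first inequality in~\eqref{eq:V},
\[
\Phi_{k-1}-\Phi_k\ge2(c\tau-s_2\eta)\Gamma_k+\frac{2c\tau}{1-\tau}S_k+\Big(\frac c2-s_2\Big)q^2\|\vg_k\|^2 .
\]
All three coefficients are positive, $\Gamma_k\ge B_k$, and $S_k>0$. Using Lemma~\ref{lem:algebra} and $B_k\le2V_k$, we obtain
\[
\Phi_{k-1}-\Phi_k\ge\tau\big[cW_k+2s_2(\rho-1)B_k\big]-2s_2\rho qB_k\ge\tfrac43\tau\Phi_k-3qV_k .
\]
In both cases, $V_k\le\Phi_k$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. If $f$ is $L$-smooth and $\mu$-strongly convex with $0<q=\mu/L\le1/16$, then~\eqref{eq:LS} with the standard coefficients gives, for all $k\ge0$,
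\[
f(\vy_k)-f(\vx^*)\le C\Big(1+\frac43\sqrt q-3q\Big)^{-k}\big(f(\vx_0)-f(\vx^*)\big).
\]
Consequently, with the supremum taken over all such functions on $\ell_2$ and all starting points,
\[
\sup_{f,\,\vx_0}\ \limsup_{k\to\infty}\big(f(\vy_k)-f(\vx^*)\big)^{1/k}=1-\frac43\sqrt q+O(q^{3/4})\qquad\text{as }q\to0 .
\]
\end{theorem}
\begin{proof}
We may assume that $\vg_0,\dots,\vg_k$ are nonzero, since otherwise $f(\vy_k)=0$. Let $k_1=\lceil4/\sqrt q\rceil$ and $b=1+\frac43\sqrt q-3q$. For $j\ge k_1$, inequality~\eqref{eq:tau} gives $\tau_j\ge0.8\sqrt q$ and $\tau_j-q\ge0.55\sqrt q$. Hence, for $k_1<j\le k$, Lemma~\ref{lem:step} yields $\beta_j\ge-\sqrt q/2.2\ge-\frac23\tau_j$. For these $j$, we also have $1+\frac43\tau_j-3q\ge1$, so Lemma~\ref{lem:decay} implies
\[
b\,\Phi_j\le\big(1+\tfrac43(\sqrt q-\tau_j)\big)\Phi_{j-1}.
\]
By~\eqref{eq:tau}, $\sum_{j\ge1}(\sqrt q-\tau_j)\le\int_0^\infty(1+t^2/4)^{-1}dt=\pi$. Therefore $\Phi_k\le e^{4\pi/3}b^{k_1-k}\Phi_{k_1}$ if $k\ge k_1$. For every $j$, we have $f(\vy_j)\le\Phi_j\le2V_0\le6f(\vx_0)$. Since $b\ge1$ and $b^{k_1}\le e^6$, the first bound follows for all $k$. The matching lower bound is Theorem~\ref{thm:lower} with $\gamma=\delta=1$.
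\end{proof}

\section{Conclusion}

To leading order, both terms of~\eqref{eq:DO} are the best that the conditions~\eqref{eq:conditions} allow. Nemirovski's line search gains nothing on the first term, and it gains exactly a factor of $4/3$ in the exponent of the second.

Two questions remain open. Our strongly convex instance uses a new coordinate at every step, and we have not determined the worst-case rate in a fixed dimension. Also, Theorem~\ref{thm:lower} requires the coefficients to be prescribed. We do not know whether choosing them from the observed gradients, as in~\cite{BLS,DFR}, allows the line search to pass the constant $\sqrt2$.

\end{document}
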